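# A Short Convergence Proof for the Smoothing Proximal Gradient Algorithm with Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the smoothing proximal gradient algorithm with extrapolation (SPGE) of Zhang, Yang, Li and Zhang (arXiv:2112.01114) for the capped-$l_1$ relaxation of the $l_0$ regularization problem. Their main theorem asserts that, for every smoothing exponent $\sigma\in(0,1)$, the iterates have finite length and converge to a lifted stationary point. We derive this conclusion for $\sigma\in(\frac12,1)$ from a single proximal inequality. For every $\sigma\in(0,\frac12]$ a one-dimensional example shows that the assertion is false, so the range we obtain is the largest possible. For all $\sigma\in(0,1)$, the same argument shows that every accumulation point of the whole sequence is a lifted stationary point.

**Keywords.** Smoothing method; extrapolation; $l_0$ regularization; finite length; self-contracted sequence.

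## 1. Introduction

We study the model of Bian and Chen [2],
$$\min_{x\in\mathcal X}\ \mathcal F(x):=f(x)+\lambda\Phi(x),\qquad \Phi(x)=\sum_{i=1}^n\min\{1,|x_i|/v\}. \tag{1}$$
Here $\lambda,v>0$, and $\mathcal X=\{x\in\mathbb R^n: l\le x\le u\}$ with $l\le0\le u$, infinite bounds being allowed. The loss $f:\mathbb R^n\to[0,\infty)$ is convex, possibly nonsmooth, and $L_f$-Lipschitz on $\mathcal X$. Problem (1) is a continuous relaxation of minimizing $f+\lambda\|\cdot\|_0$ over $\mathcal X$. Its penalty is a difference of convex functions:
$$\min\{1,|t|/v\}=|t|/v-\max_{j}\theta_j(t),\qquad \theta_1(t)=0,\quad\theta_2(t)=t/v-1,\quad\theta_3(t)=-t/v-1.$$
Let $\mathcal D(t)$ be the set of indices attaining this maximum.

Bian and Chen [2] solved (1) by a smoothing proximal gradient method and proved that its iterates converge. Zhang, Yang, Li and Zhang [12] added extrapolation and obtained the SPGE algorithm. In it the smoothing parameter is reset to $\mu_0(k+1)^{-\sigma}$ whenever a descent test fails. Their Theorem 3.6 states that accumulation points along the reset iterations are lifted stationary. Their main result, Theorem 3.7(iii)(b), states that $\sum_k\|x^{k+1}-x^k\|<\infty$ and that $x^k$ tends to a lifted stationary point.

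The proof of the main result is a nested case analysis of the thresholding formula. In the case $|x_j^k|\ge v$, it infers a positive lower bound for a partial derivative from Lipschitz continuity of the gradient. This inference is not valid, and **the statement is false for $\sigma\le\frac12$**. It therefore cannot be proved exactly as printed. We establish the following instead.

- For every $\sigma\in(0,1)$, all accumulation points of the whole sequence are lifted stationary (Theorem 3.6).
- For every $\sigma\in(\frac12,1)$, the full conclusion of the main result holds, including finite length (Theorem 3.7).
- For every $\sigma\in(0,\frac12]$, the iterates can fail to converge (Example 4.1).

The proof tests the standard proximal inequality at four kinds of points. The current iterate gives descent. A shift of one coordinate shows that the algorithm eventually works on one fixed convex problem. A minimizer of that problem gives stationarity, and a later iterate gives finite length. We need no thresholding formula, no limits of gradients, no gradient consistency and no Kurdyka–Łojasiewicz property. No lemma of [2] or [12] is assumed.

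Several ingredients come from earlier work. The auxiliary energy and Lemma 3.2 are essentially those of [12]. Reduction to a fixed convex piece of the penalty is used for other algorithms in [7, 10]. Summing positive parts to control extrapolation is the device of Alvarez and Attouch [1]. Böhm and Daniilidis [4] tested the proximal inequality at later iterates to prove finite length for the convex proximal gradient method, without smoothing or extrapolation. Lemma 2.3 is a perturbed version of the length estimate for self-contracted curves [8, 5], with a finite set of directions as in [6]. In related settings, Bian and Wu [3] proved convergence of an accelerated smoothing method for convex problems, and Tao [11] gave nonconvergent examples for a different variable-smoothing method.

Section 2 collects the assumptions and two lemmas on sequences. Section 3 recalls the algorithm and proves the two theorems. Section 4 gives the counterexamples, and Section 5 concludes.

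**Notations.** $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th coordinate vector, $t_+=\max\{t,0\}$, and $N_{\mathcal X}$ is the normal cone of $\mathcal X$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem and on the run of the algorithm, but not on running indices or test points.

## 2. Preliminaries

**Definition 2.1** ([2]). A point $x\in\mathcal X$ is a *lifted stationary point* of (1) if, for some $d_i\in\mathcal D(x_i)$, $i=1,\dots,n$,
$$\lambda\sum_{i=1}^n\theta_{d_i}'(x_i)e_i\in\partial f(x)+\frac\lambda v\,\partial\|\cdot\|_1(x)+N_{\mathcal X}(x). \tag{2}$$

The two assumptions of [12] are in force throughout.

**Assumption 1.** $vL_f<\lambda$.

**Assumption 2.** $\mathcal F$ is level bounded on $\mathcal X$.

**Lemma 2.2.** *Let $0\le b<1$, and let nonnegative numbers satisfy $\omega_{k+1}\le b\omega_k+\eta_k$ for $p\le k<q$. Then*
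$$(1-b)\sum_{k=p}^{q-1}\omega_k\le\omega_p+\sum_{k=p}^{q-1}\eta_k.$$

*Proof.* Sum the inequalities $(1-b)\omega_k\le\omega_k-\omega_{k+1}+\eta_k$. ∎

**Lemma 2.3.** *Let $\{z^j\}\subset\mathbb R^n$ be bounded, and let $\varepsilon_j\ge0$ be summable. If*
$$\|z^r-z^m\|^2\le\|z^j-z^m\|^2+\varepsilon_j^2\qquad(j<r\le m), \tag{3}$$
*then $\sum_j\|z^{j+1}-z^j\|<\infty$.*

*Proof.* Put $\rho_j=\inf_{m>j}\|z^m-z^j\|$. The triangle inequality through $z^m$, together with (3) for $r=j+1$, gives $\|z^{j+1}-z^j\|\le2\rho_j+\varepsilon_j$. So it suffices to show that $\sum_j\rho_j<\infty$.

Let $c=1/(2\sqrt{n+1})$. Choose a finite set $U$ of unit vectors such that every unit vector is within distance $c$ of $U$, and set
$$W_j=\sum_{\xi\in U}\ \inf_{m\ge j}\langle\xi,z^m\rangle.$$
Each summand is bounded and nondecreasing in $j$.

Suppose $\rho_j>\varepsilon_j$. For $j<r\le m$, inequality (3) gives
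$$2\langle z^r-z^j,z^m-z^j\rangle\ge\|z^r-z^j\|^2-\varepsilon_j^2>0.$$
Thus the unit vectors $w^m=(z^m-z^j)/\|z^m-z^j\|$, $m>j$, have positive pairwise inner products. By Carathéodory's theorem, any point of their convex hull is a convex combination of $n+1$ of them. If the weights are $c_i$, its squared norm is at least $\sum_i c_i^2\ge1/(n+1)=4c^2$.

The point $w$ of least norm in the closed convex hull therefore satisfies $\langle w,w^m\rangle\ge\|w\|^2\ge2c\|w\|>0$. For $\xi\in U$ within distance $c$ of $w/\|w\|$, we get $\langle\xi,w^m\rangle\ge c$, and hence
$$\langle\xi,z^m\rangle\ge\langle\xi,z^j\rangle+c\rho_j\qquad(m>j).$$
This shows that $W_{j+1}-W_j\ge c\rho_j$.

Consequently $\rho_j\le\varepsilon_j+(W_{j+1}-W_j)/c$ for every $j$, and the right side is summable. ∎

## 3. The SPGE algorithm and its convergence analysis

We use only the following part of the definition of a smoothing function in [12].

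**Definition 3.1.** A function $\widetilde f:\mathbb R^n\times[0,\bar\mu]\to\mathbb R$ is a *smoothing function* of $f$ if $\widetilde f(\cdot,\mu)$ is continuously differentiable for $\mu>0$ and there are $\kappa,\widetilde L>0$ such that:

1. on $\mathcal X$, $\widetilde f(\cdot,0)=f$ and $|\widetilde f(\cdot,\mu)-\widetilde f(\cdot,\mu')|\le\kappa|\mu-\mu'|$;
2. for $\mu>0$, $\widetilde f(\cdot,\mu)$ is convex with $\widetilde L\mu^{-1}$-Lipschitz gradient on a convex set containing $\mathcal X$ and the extrapolated points $y^k$ below.

**Remark 1.** In [12] convexity is stated on $\mathcal X$ and the Lipschitz bound on $3\mathcal X$, but both are applied at $y^k$; see [12, Remark 1 and (21)–(22)]. Condition 2 records this usage. We need it only for the same two inequalities.

For $d\in\{1,2,3\}^n$ define
$$\Phi^d(x)=\sum_{i=1}^n\Big(\frac{|x_i|}v-\theta_{d_i}(x_i)\Big),\qquad\widetilde{\mathcal F}^d=\widetilde f+\lambda\Phi^d,\qquad\widetilde{\mathcal F}=\widetilde f+\lambda\Phi.$$
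Let $d_i^x$ be $1$, $2$ or $3$ according as $|x_i|<v$, $x_i\ge v$ or $x_i\le-v$. Each $\Phi^d$ is convex, and
$$\Phi^d\ge\Phi,\qquad\Phi^{d^x}(x)=\Phi(x),\qquad d_i^x\in\mathcal D(x_i).$$
For the sequences generated below, write
$$s_k=\|x^k-x^{k-1}\|,\qquad g_k=\|x^{k+1}-y^k\|,\qquad\tau_k=\frac L{4\mu_k}+\frac{L\beta_k^2}{4\mu_{k+1}},$$
$$E_k=\widetilde{\mathcal F}(x^k,\mu_{k-1})+\tau_{k-1}s_k^2+\kappa\mu_{k-1},\qquad\Delta_k=E_k-E_{k+1}.$$
In the notation of [12], $E_k=H(x^k,x^{k-1},\mu_{k-1})+\kappa\mu_{k-1}$.

> **Algorithm 1 (SPGE [12]).** Fix $\sigma\in(0,1)$, $\alpha>0$, $a\in(0,1)$, $L>\widetilde L$, $x^{-1}=x^0\in\mathcal X$ and $\mu_{-1}=\mu_0\in(0,\bar\mu]$. The extrapolation coefficients $\beta_k\ge0$ satisfy
> $$\beta_k^2\le\Big(1-a\frac{\mu_{k+1}}{\mu_k}\Big)\frac{\mu_{k+1}}{\mu_k}. \tag{4}$$
> For $k=0,1,\dots$:
>
> **Step 1.** Set $d^k=d^{x^k}$ and $y^k=x^k+\beta_{k-1}(x^k-x^{k-1})$.
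>
> **Step 2.** Let $x^{k+1}$ be the minimizer over $\mathcal X$ of
> $$Q_k(x)=\widetilde f(y^k,\mu_k)+\langle\nabla\widetilde f(y^k,\mu_k),x-y^k\rangle+\frac L{2\mu_k}\|x-y^k\|^2+\lambda\Phi^{d^k}(x).$$
>
> **Step 3.** If $\Delta_k\ge\alpha\mu_k^2$, set $\mu_{k+1}=\mu_k$. Otherwise set $\mu_{k+1}=\mu_0(k+1)^{-\sigma}$.

By induction, $\mu_k$ is nonincreasing and $\mu_k\ge\mu_0(k+1)^{-\sigma}$. From (4) we use only
$$\beta_k^2\le\mu_{k+1}/\mu_k,\qquad\beta_k\le b,\qquad\text{where }b:=\max_{0\le t\le1}\sqrt{(1-at)t}<1. \tag{5}$$

**Remark 2.** The test in Step 3 involves $\beta_k$ and $\mu_{k+1}$ only through $\beta_k^2\mu_k/\mu_{k+1}$, which can be fixed before the test. Our results apply to any sequences satisfying the relations above.

**Lemma 3.2.** *For all $k\ge0$ and $z\in\mathcal X$,*
$$\widetilde{\mathcal F}^{d^k}(x^{k+1},\mu_k)-\widetilde{\mathcal F}^{d^k}(z,\mu_k)+\frac{L-\widetilde L}{2\mu_k}g_k^2\le\frac L{2\mu_k}\big(\|y^k-z\|^2-\|x^{k+1}-z\|^2\big). \tag{6}$$
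*Moreover,*
$$\Delta_k\ge\frac{L-\widetilde L}{2\mu_k}g_k^2,\qquad E_k\ge\mathcal F(x^k)+\frac L{4\mu_{k-1}}s_k^2. \tag{7}$$

*Proof.* Strong convexity gives $Q_k(x^{k+1})+\frac L{2\mu_k}\|x^{k+1}-z\|^2\le Q_k(z)$. The Lipschitz gradient and the convexity of $\widetilde f(\cdot,\mu_k)$ give, respectively,
$$Q_k(x^{k+1})\ge\widetilde{\mathcal F}^{d^k}(x^{k+1},\mu_k)+\frac{L-\widetilde L}{2\mu_k}g_k^2,\qquad Q_k(z)\le\widetilde{\mathcal F}^{d^k}(z,\mu_k)+\frac L{2\mu_k}\|y^k-z\|^2.$$
This proves (6). Taking $z=x^k$ yields
$$\widetilde{\mathcal F}(x^{k+1},\mu_k)+\frac L{2\mu_k}s_{k+1}^2+\frac{L-\widetilde L}{2\mu_k}g_k^2\le\widetilde{\mathcal F}(x^k,\mu_k)+\frac{L\beta_{k-1}^2}{2\mu_k}s_k^2.$$
By (5), $\tau_k\le L/(2\mu_k)$ and $L\beta_{k-1}^2/(2\mu_k)\le\tau_{k-1}$. By Definition 3.1,
$$\mathcal F(x^k)\le\widetilde{\mathcal F}(x^k,\mu_k)+\kappa\mu_k\le\widetilde{\mathcal F}(x^k,\mu_{k-1})+\kappa\mu_{k-1}.$$
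Both inequalities in (7) follow. ∎

**Corollary 3.3.** *The sequence $\{E_k\}$ is nonincreasing, $\sum_k\Delta_k<\infty$, $\{x^k\}$ is bounded, and $\mu_k\to0$. Moreover,*
$$g_k^2\le C\mu_k\Delta_k,\qquad\sum_{k\ge p}s_k^2\le C\mu_{p-1}, \tag{8}$$
$$\mu_{k+1}^2\le\Delta_k/\alpha+\mu_0^2(k+1)^{-2\sigma}. \tag{9}$$

*Proof.* By (7), $\Delta_k\ge0$ and $0\le\mathcal F(x^k)\le E_k\le E_0$. Hence $\sum_k\Delta_k\le E_0$, and $\{x^k\}$ is bounded by Assumption 2. Either outcome of Step 3 gives (9), so $\mu_k\to0$.

The bounds $g_k^2\le C\mu_k\Delta_k$ and $s_p^2\le C\mu_{p-1}$ also follow from (7). Since $s_{k+1}\le bs_k+g_k$, convexity of the square gives $s_{k+1}^2\le bs_k^2+g_k^2/(1-b)$. Lemma 2.2 and $\sum_{k\ge p}g_k^2\le C\mu_p$ complete the proof of (8). ∎

The next lemma removes the nonconvexity from the problem.

**Lemma 3.4.** *There are $K\ge1$ and $d\in\{1,2,3\}^n$ such that $d^k=d$ for all $k\ge K$.*

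*Proof.* Fix $i$ and write $t_k=x_i^k$. Suppose $d_i^k=1$ and $t_{k+1}\ge v/2$. Then $z=x^{k+1}-\frac v2e_i$ lies in $\mathcal X$. Moving from $x^{k+1}$ to $z$ lowers $\lambda\Phi^{d^k}$ by $\lambda/2$ and raises $\widetilde f(\cdot,\mu_k)$ by at most $vL_f/2+2\kappa\mu_k$. Thus (6) gives
$$\lambda-vL_f-4\kappa\mu_k\le\frac L{\mu_k}\big(g_k^2+v(y_i^k-t_{k+1})\big).$$
Here $\lambda>vL_f$, $\mu_k\to0$ and $g_k^2/\mu_k\to0$, so $t_{k+1}\le y_i^k$ if $k$ is large. We can therefore choose $k_0$ such that, for all $k\ge k_0$, we have $s_{k+1}<(1-b)v/2$ and
$$d_i^k=1,\quad t_{k+1}\ge v/2\quad\Longrightarrow\quad t_{k+1}-t_k\le b(t_k-t_{k-1})_+. \tag{10}$$

Put $P_k=t_k+\frac b{1-b}(t_k-t_{k-1})_+$. We claim that $P_k<v$ implies $P_{k+1}<v$ for $k\ge k_0$. If $t_{k+1}<v/2$, this follows from the bound on $s_{k+1}$. Otherwise $0<t_k\le P_k<v$, so (10) applies and
$$P_{k+1}\le t_k+\frac{(t_{k+1}-t_k)_+}{1-b}\le P_k<v.$$

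If $t_{k-1}\ge v>t_k$ for some $k\ge k_0$, then $P_k=t_k<v$, and the claim gives $t_m\le P_m<v$ for all $m\ge k$. If there is no such $k$, then from $k_0$ onward the inequality $t_k\ge v$ persists once it holds. In both cases the truth value of $t_k\ge v$ is eventually constant. Reversing the sign of the coordinate gives the same for $t_k\le-v$. ∎

From now on let $G=f+\lambda\Phi^d$. This function is convex, $G\ge\mathcal F$, and
$$G(x^k)=\mathcal F(x^k)\le E_k\qquad(k\ge K). \tag{11}$$
Both theorems follow from one estimate for $G$.

**Lemma 3.5.** *If $K\le p\le q$, $z\in\mathcal X$ and $G(z)\le E_q$, then*
$$\|x^q-z\|^2+\frac2L\big(E_q-G(z)\big)\sum_{k=p}^{q-1}\mu_k\le\|x^p-z\|^2+C\Big(\sqrt{\mu_{p-1}}+\sum_{k=p}^{q-1}\mu_k^2\Big). \tag{12}$$

*Proof.* Put $h_k=\|x^k-z\|^2$ and $\omega_k=(h_k-h_{k-1})_+$. Expanding the square gives
$$\|y^k-z\|^2=h_k+\beta_{k-1}(h_k-h_{k-1})+\beta_{k-1}(1+\beta_{k-1})s_k^2\le h_k+b\omega_k+2s_k^2.$$
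For $p\le k<q$ we have $E_{k+1}\ge E_q$, and so
$$\widetilde{\mathcal F}^d(x^{k+1},\mu_k)-\widetilde{\mathcal F}^d(z,\mu_k)\ge E_q-G(z)-\frac L{2\mu_k}s_{k+1}^2-2\kappa\mu_k.$$
Substituting both bounds into (6) yields
$$h_{k+1}-h_k+\frac{2\mu_k}L\big(E_q-G(z)\big)\le b\omega_k+\eta_k,\qquad\eta_k:=2s_k^2+s_{k+1}^2+\frac{4\kappa}L\mu_k^2. \tag{13}$$
In particular, $\omega_{k+1}\le b\omega_k+\eta_k$. By Lemma 2.2, the right sides of (13) for $p\le k<q$ sum to at most $(\omega_p+\sum_{k=p}^{q-1}\eta_k)/(1-b)$.

The point $z$ and all iterates lie in the bounded set $\{x\in\mathcal X:\mathcal F(x)\le E_0\}$, so $\omega_p\le Cs_p$. Summing (13) and using (8) and $\mu_{p-1}\le C\sqrt{\mu_{p-1}}$ gives (12). ∎

**Theorem 3.6.** *Let $\sigma\in(0,1)$. Then $E_k$ and $\mathcal F(x^k)$ converge to $\zeta:=\min_{\mathcal X}G$. Every accumulation point of $\{x^k\}$ minimizes $G$ over $\mathcal X$ and is a lifted stationary point of (1).*

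*Proof.* The function $G$ is continuous and level bounded on $\mathcal X$, so it has a minimizer $z$ there. By (11), $\zeta\le G(x^q)\le E_q$ for $q\ge K$. Applying (12) with this $z$ and $p=K<q$ gives
$$0\le E_q-\zeta\le C\,\frac{1+\sum_{k=K}^{q-1}\mu_k^2}{\sum_{k=K}^{q-1}\mu_k}. \tag{14}$$
The right side tends to zero because $\mu_k\to0$ and $\sum_k\mu_k=\infty$. Thus $G(x^q)=\mathcal F(x^q)\to\zeta$, and every accumulation point $\bar x$ minimizes $G$ over $\mathcal X$.

All terms of $G$ are finite convex functions. The subdifferential sum rule [9, Theorem 23.8] therefore gives $0\in\partial f(\bar x)+\lambda\partial\Phi^d(\bar x)+N_{\mathcal X}(\bar x)$, which is (2). Finally, $d_i\in\mathcal D(x_i^k)$ for $k\ge K$, so $d_i\in\mathcal D(\bar x_i)$ by continuity of $\theta_1,\theta_2,\theta_3$. ∎

**Theorem 3.7.** *Let $\sigma\in(\frac12,1)$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a lifted stationary point of (1).*

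*Proof.* We first bound the error term in (12). By (9), $\sum_k\mu_k^2<\infty$. Monotonicity of $\mu_k$ then gives $\mu_{p-1}^2\le C/p$. Also, (14) and $\mu_k\ge\mu_0(k+1)^{-\sigma}$ give $E_p-\zeta\le Cp^{\sigma-1}$ for $p\ge K$. Summing (9) over $k\ge p$, we obtain
$$\sqrt{\mu_{p-1}}+\sum_{k\ge p}\mu_k^2\le Cp^{-\gamma},\qquad\gamma=\min\{\tfrac14,\,1-\sigma,\,2\sigma-1\}>0.$$
Let $p_j=2^jK$ and $z^j=x^{p_j}$. For $p=p_j$, the error term in (12) is at most $\varepsilon_j^2$, where $\varepsilon_j=C2^{-\gamma j/2}$ is summable.

If $j<r\le m$, then $G(z^m)\le E_{p_m}\le E_{p_r}$. Hence (12) with $(p,q,z)=(p_j,p_r,z^m)$ gives (3), and Lemma 2.3 yields
$$\sum_j\|z^{j+1}-z^j\|<\infty. \tag{15}$$

It remains to bound the steps inside the blocks $I_j=\{p_j,\dots,p_{j+1}-1\}$. Monotonicity gives $\sum_{I_{j+1}}\mu_k\le2\sum_{I_j}\mu_k$. By (8) and the Cauchy–Schwarz inequality,
$$\Big(\sum_{k\in I_{j+1}}g_k\Big)^2\le C\big(E_{p_{j+1}}-E_{p_{j+2}}\big)\sum_{k\in I_j}\mu_k\le C\big(\|z^j-z^{j+2}\|^2+\varepsilon_j^2\big).$$
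The last step uses $G(z^{j+2})\le E_{p_{j+2}}$ and (12) with $(p,q,z)=(p_j,p_{j+1},z^{j+2})$.

Taking square roots and summing over $j$, we get $\sum_kg_k<\infty$ from (15). Since $s_{k+1}\le bs_k+g_k$, Lemma 2.2 gives $\sum_ks_k<\infty$. So $\{x^k\}$ converges, and its limit is lifted stationary by Theorem 3.6. ∎

## 4. Examples

The first example satisfies all hypotheses of [12] as printed.

**Example 4.1.** *For every $\sigma\in(0,\frac12]$ and $\alpha>0$, there is an instance with $\mathcal X=\mathbb R$ and $\beta_k\equiv0$ whose iterates do not converge.*

Take $v=1$, $\lambda=2$, $L=3$, $\mu_0=\bar\mu=1$ and $x^0=2$. With $\chi(t)=\min\{1,\operatorname{dist}(t,[1,3])\}$, define
$$f(x)=\Big|\int_2^x\chi(t)\,dt\Big|,\qquad w(x)=\int_2^x(1-\chi(t))\,dt.$$
Both functions have Lipschitz derivatives. The function $f$ is convex, coercive and $1$-Lipschitz, so Assumptions 1 and 2 hold. Also $|w|\le\frac32$, $|w'|\le1$, and $|w''|=f''\le1$ almost everywhere. For $\epsilon\in(0,1]$ put
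$$\widetilde f(x,\mu)=f(x)+\epsilon\psi(\mu)w(x),\qquad\psi(\mu)=\mu^{1/\sigma-1}\cos(\sigma^{-1}\ln\mu),\quad\psi(0)=0.$$
Since $\sigma\le\frac12$, we have $|\psi(\mu)|\le\mu$ and $|\psi'(\mu)|\le2/\sigma$ on $(0,1]$. Hence $0\le\partial_x^2\widetilde f\le2$ almost everywhere, and Definition 3.1 holds on $\mathbb R$ with $\widetilde L=2$ and $\kappa=3\epsilon/\sigma$. Moreover, $\widetilde f(\cdot,\mu)\to f$ and $\partial_x\widetilde f(\cdot,\mu)\to f'$ uniformly as $\mu\downarrow0$. This gives the remaining conditions of [12, Definition 3.1].

Set $\mu_k=k^{-\sigma}$ for $k\ge1$, and let $S_k=\sum_{j=0}^{k-1}\mu_j\psi(\mu_j)$. The derivative of $t^{-1}\cos(\ln t)$ is $O(t^{-2})$. Comparison with the integral therefore gives, for some constant $c_0$,
$$S_k=1+\sum_{j=1}^{k-1}\frac{\cos(\ln j)}j=c_0+\sin(\ln k)+o(1).$$
Thus $\{S_k\}$ is bounded and does not converge. Choose $\epsilon$ so small that $\epsilon\sup_k|S_k|\le3$ and $2\kappa+\epsilon^2<\alpha$. We check that these $\mu_k$ and the points
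$$x^k=2-\frac\epsilon3S_k\in[1,3]$$
are the sequences generated by the algorithm.

On $[1,3]$ we have $f=0$, $w'=1$ and $d^x=2$, and $\Phi^2=1$ on $[0,\infty)$. So Step 2 reads $x^{k+1}=x^k-\frac\epsilon3\mu_k\psi(\mu_k)$, as required. In particular, $s_{k+1}\le\epsilon\mu_k^2/3$.

For Step 3, note that $\mu_{k-1}-\mu_k\le\mu_k^2$, and hence $\mu_{k-1}\le2\mu_k$. Indeed, the difference vanishes for $k=0,1$, and for $k\ge2$ it is at most $\sigma\mu_k/(k-1)\le\mu_k/k$. Therefore
$$\Delta_k\le2\kappa(\mu_{k-1}-\mu_k)+\epsilon\mu_ks_{k+1}+\frac{3s_k^2}{4\mu_{k-1}}\le2\kappa\mu_k^2+\frac{\epsilon^2\mu_k^3}3+\frac{\epsilon^2\mu_{k-1}^3}{12}\le(2\kappa+\epsilon^2)\mu_k^2<\alpha\mu_k^2.$$
The test always fails, so $\mu_{k+1}=(k+1)^{-\sigma}$, as required. The iterates do not converge, and hence they have infinite length.

**Remark 3.** Theorem 3.7 of [12] also lists three intermediate assertions, none of which is needed above.

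- Item (i) says that $x_i^{k-1}=x_i^k=0$ implies $x_i^{k+1}=0$.
- Item (ii) says that eventually $\|\nabla\widetilde f(y^k,\mu_{k-1})\|<\frac12(\lambda/v+L_f)$.
- Item (iii)(a) says that, for large $k$, either every coordinate vanishes at two consecutive iterations, or $s_k+s_{k+1}\ge C\mu_k$, or $s_{k+1}+s_{k+2}\ge C\mu_{k+1}$.

Items (i) and (ii) hold if $\|\nabla\widetilde f\|\le L_f$. Indeed, (ii) is then Assumption 1. For (i), we have $y_i^k=0$ and $d_i^k=1$, so $x_i^{k+1}$ minimizes $t\,\nabla_i\widetilde f(y^k,\mu_k)+\lambda|t|/v+Lt^2/(2\mu_k)$, which is positive for $t\ne0$. Without this gradient bound both items can fail, as Example 4.2 shows. Item (iii)(a) is false for every $\sigma$: taking $\widetilde f(\cdot,\mu)=f$ in Example 4.1 gives $x^k\equiv2$.

**Example 4.2.** Let $\mathcal X=[0,\infty)$, $v=1$, $\lambda=2$, $x^0=0$, $\beta_k\equiv0$, and
$$f(x)=4|x|-3x,\qquad\widetilde f(x,\mu)=4\sqrt{x^2+\mu^2}-3x.$$
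Here $L_f=1$ on $\mathcal X$ and $\kappa=\widetilde L=4$. Since $\partial_x\widetilde f(0,\mu)=-3$, we get $x^1=\mu_0/L>0$, contrary to (i).

The only lifted stationary point is $0$, so $x^k\to0$ by Theorem 3.6. For $x\ge0$, the derivative $\partial_x\widetilde f(x,\mu)$ is nonincreasing in $\mu$. Hence (ii) would give $\partial_x\widetilde f(x^k,\mu_k)>-\frac32$ for all large $k$. This would force $0<x^{k+1}\le x^k-\mu_k/(2L)$ for all large $k$, which contradicts $\sum_k\mu_k=\infty$.

## 5. Conclusion

After finitely many iterations, SPGE works on a single convex problem, and the estimate (12) governs the rest of the run. It gives lifted stationarity of all accumulation points for $0<\sigma<1$, and finite length and convergence for $\frac12<\sigma<1$. Example 4.1 shows that convergence for $\sigma\le\frac12$ requires hypotheses beyond those of [12]. The separate estimate for the proximal residual in [12] is not treated here.

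## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001), 3–11.

[2] W. Bian and X. Chen, A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty, *SIAM J. Numer. Anal.* 58 (2020), 858–883.

[3] W. Bian and F. Wu, Accelerated forward-backward method with fast convergence rate for nonsmooth convex optimization beyond differentiability, arXiv:2110.01454.

[4] A. Böhm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.

[5] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* 25 (2015), 1211–1239.

[6] A. Daniilidis, R. Deville and E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, *J. Optim. Theory Appl.* 182 (2019), 81–109.

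[7] W. Li, W. Bian and K.-C. Toh, DC algorithms for a class of sparse group $\ell_0$ regularized optimization problems, arXiv:2109.05251.

[8] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38 (1991), 211–227.

[9] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[10] H. Tao, F. Wu and W. Bian, Restarted fixed-point acceleration of proximal ADMM for capped-$\ell_1$ penalized optimization, arXiv:2610.21444.

[11] M. Tao, Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods, arXiv:2608.20859.

[12] J. Zhang, X. Yang, G. Li and K. Zhang, The smoothing proximal gradient algorithm with extrapolation for the relaxation of $l_0$ regularization problem, arXiv:2112.01114 (December 2021). All numbering and corrections above refer to this text. A later journal version (*Comput. Optim. Appl.*, 2023) was not consulted. As we recall it, its abstract announces stationarity of accumulation points and finite identification of zero entries, rather than convergence of the whole sequence.
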